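# A short proof of exact penalization for the linear bilevel multiobjective programming problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the linear bilevel multiobjective programming problem whose lower level is scalarized by nonnegative weights chosen at the upper level. A theorem of Lv and Wan states that, when the lower level duality gap is penalized with a sufficiently large factor, the Pareto optimal solutions of the penalized problem solve this bilevel problem. We give a short proof by fixing at most one direction for each set of active constraints. Its only tools are Motzkin's theorem of the alternative and linear programming duality. The proof covers every Pareto optimal solution, extreme or not, and needs no compactness assumption. The converse of the theorem follows from the same lemma.

**Keywords:** linear bilevel multiobjective programming; duality gap; exact penalty; theorem of the alternative

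## 1 Introduction

In bilevel programming, some variables of an upper level problem must solve a lower level problem. When the lower level is a linear program, this means that its duality gap is zero. One may then subtract a multiple of the gap from the upper level objective. The penalty is called exact if a finite multiple is enough to recover solutions of the bilevel problem.

One way of proving exactness uses extreme points. Anandalingam and White [1] study the duality gap penalty with one objective at each level, and Campêlo *et al.* [2] revisit their assumptions. Hu and Liu [3] treat scalar multi-affine objectives over polytopes, dealing first with extreme solutions and then with the others by an argument on faces. Lv and Wan [4] consider the linear bilevel multiobjective programming (LBMP) problem, which has several objectives at both levels. Assuming a compact constraint region, they find Pareto optimal solutions at extreme points, bound the gap by $O(1/K)$ for the penalty factor $K$, use the finiteness of the extreme points, and appeal to a theorem of White [5]. The finiteness step applies only to extreme solutions, so the others need a further argument.

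A second way uses error bounds, which estimate the distance to the feasible set by the penalty term. Ye [6] derives exactness from such bounds for scalar and multiobjective problems. Mehlitz *et al.* [7] give a proof of a bound for a scalar linear lower level. For linear problems with several objectives, Deng and Yang [8] study weak sharp minima, and Lafhim and Zemkoho [9] obtain a uniform bound, under additional assumptions, from finitely many scalarizations and a Hoffman-type estimate.

In this paper we prove the exactness theorem of Lv and Wan [4, Theorems 3.3 and 3.4] without extreme points, error bounds or a limit in $K$. At each point of the constraint region, either a change of the multipliers removes the gap, or a feasible direction raises all lower level objectives. Such directions can be taken from one finite list, so for large $K$ they also raise all penalized objectives. In both cases a point with a positive gap is dominated.

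The ingredients are classical. Motzkin's theorem is the usual source of multipliers for weakly efficient points. Taking a maximum over finitely many sets of constraints is familiar from the theory of Hoffman constants; see Peña *et al.* [10]. Excluding infeasible points by an improving direction is a known device for exact penalties; see Dolgopolik [11]. Our contribution is to combine these ideas into a direct proof, which we have not found in the literature.

Section 2 states the problems and the facts we quote. Section 3 proves the theorem and its converse. Section 4 gives two consequences for algorithms and an example, and Section 5 concludes.

## 2 The bilevel problem and its penalized problem

Inequalities between vectors, strict or not, are componentwise, and $e$ is a vector of ones of the appropriate dimension. Let $A_1\in R^{p\times n}$, $A_2\in R^{p\times m}$, $b\in R^p$, $C\in R^{q\times n}$, $C'\in R^{q\times m}$ and $D\in R^{l\times m}$. Put

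$$
Z=\{(x,y)\mid A_1x+A_2y\le b,\ x\ge0,\ y\ge0\},\qquad
\Omega=\{\lambda\in R^l\mid \lambda\ge0,\ e^T\lambda=1\}.
$$

The upper level objectives are $Cx+C'y$, and the lower level objectives are $Dy$. For $x\ge 0$ and $\lambda\in\Omega$, let $\gamma(x,\lambda)$ be the solution set of

$$
\max_y\ \lambda^TDy\quad\text{s.t. }(x,y)\in Z. \tag{1}
$$

We study the LBMP problem in the form

$$
\max_{x,y,\lambda}\ Cx+C'y\quad\text{s.t. }x\ge0,\ \lambda\in\Omega,\ y\in\gamma(x,\lambda). \tag{2}
$$

The weights and the dual feasible vectors of (1) form the set

$$
W=\{(\lambda,w)\in\Omega\times R^p\mid w\ge0,\ A_2^Tw\ge D^T\lambda\}.
$$

The duality gap is

$$
\begin{aligned}
\pi(x,y,\lambda,w)&=w^T(b-A_1x)-\lambda^TDy\\
&=w^T(b-A_1x-A_2y)+(A_2^Tw-D^T\lambda)^Ty.
\end{aligned}\tag{3}
$$

The second expression shows that $\pi\ge0$ on $Z\times W$. For $K>0$, the penalized problem is

$$
\max_{(x,y,\lambda,w)\in Z\times W}\ F_K(x,y,\lambda,w)=Cx+C'y-K\pi(x,y,\lambda,w)\,e. \tag{4}
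$$

Problems (2) and (4) are problems (4) and (9) of [4], respectively.

**Definition 2.1** A feasible point with objective vector $u$ *dominates* one with objective vector $v$ if $u\ge v$ and $u\ne v$. A feasible point is *Pareto optimal* if no feasible point dominates it.

We quote two standard facts [12, Chapter 7].

**Proposition 2.1** (Linear programming duality) *A triple $(x,y,\lambda)$ is feasible for (2) if and only if there is $w$ with $(x,y,\lambda,w)\in Z\times W$ and $\pi(x,y,\lambda,w)=0$.*

**Proposition 2.2** (Motzkin) *Let $B$ be a matrix with $m$ columns and possibly no rows. If the system $Dd\ge e$, $Bd\le0$ has no solution, then $D^T\lambda=B^Tu$ for some $\lambda\in\Omega$ and $u\ge0$.*

The usual statement has $Dd>0$ and $\lambda\ge0$, $\lambda\neq0$. Rescaling $d$ and $(\lambda,u)$ gives the form above.

Lv and Wan work under the following assumption. We use it only to guarantee that solutions exist.

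(A) $Z$ is nonempty and compact.

## 3 Main results

We first define the threshold. For $I\subseteq\{1,\dots,p\}$ and $J\subseteq\{1,\dots,m\}$, consider the system

$$
Dd\ge e,\qquad (A_2d)_i\le0\ \ (i\in I),\qquad d_j\ge0\ \ (j\in J). \tag{5}
$$

For each pair $(I,J)$ for which (5) is solvable, fix one solution $d^{IJ}$. There are finitely many pairs, so we can choose $K^*>0$ such that

$$
C'd^{IJ}+K^*e>0\quad\text{for all these pairs.} \tag{6}
$$

This choice involves only $A_2$, $D$ and $C'$.

**Lemma 3.1** *Let $K\ge K^*$ and $(x,y,\lambda,w)\in Z\times W$. Then one of the following holds.*

(i) *There is $d$ with $Dd\ge e$ such that, for all small $t>0$,*

$$
(x,y+td)\in Z\quad\text{and}\quad F_K(x,y+td,\lambda,w)>F_K(x,y,\lambda,w).
$$

(ii) *There is $(\lambda',w')\in W$ with $\pi(x,y,\lambda',w')=0$.*

*Proof* Take $I=\{i\mid (A_1x+A_2y)_i=b_i\}$ and $J=\{j\mid y_j=0\}$.

Suppose that (5) is solvable, and let $d=d^{IJ}$. A step along $d$ preserves the active constraints, so $(x,y+td)\in Z$ for small $t>0$. Since $\lambda^TDd\ge1$, this step changes $F_K$ by

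$$
t\bigl(C'd+K(\lambda^TDd)e\bigr)\ge t(C'd+K^*e)>0.
$$

Thus (i) holds.

Otherwise, Proposition 2.2 gives $\lambda'\in\Omega$, a vector $w'\ge0$ vanishing outside $I$, and a vector $v\ge0$ vanishing outside $J$, such that $D^T\lambda'=A_2^Tw'-v$. Then $(\lambda',w')\in W$, and by (3)

$$
\pi(x,y,\lambda',w')=w'^T(b-A_1x-A_2y)+v^Ty=0.
$$

Thus (ii) holds. □

We now obtain Theorems 3.3 and 3.4 of [4], without assumption (A).

**Theorem 3.1** *Let $K\ge K^*$. If $(x,y,\lambda,w)$ is Pareto optimal for (4), then $\pi(x,y,\lambda,w)=0$ and $(x,y,\lambda)$ is Pareto optimal for (2).*

*Proof* Pareto optimality excludes case (i) of Lemma 3.1, so (ii) holds. Replacing $(\lambda,w)$ by $(\lambda',w')$ raises every component of $F_K$ by $K\pi(x,y,\lambda,w)$. Hence $\pi(x,y,\lambda,w)=0$.

By Proposition 2.1, $(x,y,\lambda)$ is feasible for (2), and its objective vector is $F_K(x,y,\lambda,w)$. By the same proposition, every feasible point of (2) extends to a feasible point of (4) with the same objective vector. So none of them dominates $(x,y,\lambda)$. □

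This completes the proof of the main theorem. The lemma also shows that penalization loses no solutions.

**Theorem 3.2** *Let $K\ge K^*$, and let $(\bar x,\bar y,\bar\lambda)$ be Pareto optimal for (2). Then $(\bar x,\bar y,\bar\lambda,\bar w)$ is Pareto optimal for (4) for every $\bar w$ with $(\bar\lambda,\bar w)\in W$ and $\pi(\bar x,\bar y,\bar\lambda,\bar w)=0$.*

*Proof* Suppose that $(x,y,\lambda,w)\in Z\times W$ dominates $(\bar x,\bar y,\bar\lambda,\bar w)$. Consider the linear program

$$
\max_{z}\ \lambda^TDz\quad\text{s.t. }(x,z)\in Z,\quad F_K(x,z,\lambda,w)\ge F_K(x,y,\lambda,w).
$$

It has the feasible point $y$, and its objective is at most $w^T(b-A_1x)$ because $\pi\ge0$. So it has an optimal solution $\hat y$.

Apply Lemma 3.1 at $(x,\hat y,\lambda,w)$. In case (i), a small step would remain feasible for this linear program and raise its objective. Hence (ii) holds, and $(x,\hat y,\lambda')$ is feasible for (2). Moreover,

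$$
Cx+C'\hat y\ge F_K(x,\hat y,\lambda,w)\ge F_K(x,y,\lambda,w).
$$

Thus $(x,\hat y,\lambda')$ dominates $(\bar x,\bar y,\bar\lambda)$, a contradiction. □

For completeness we include the existence statement of [4, Theorem 3.2], with the standard argument for bilinear programs. Theorems 3.1 and 3.2 do not depend on it.

**Proposition 3.1** *Under (A), for every $K>0$, problem (4) has a Pareto optimal solution in which $(x,y)$ is a vertex of $Z$ and $(\lambda,w)$ is a vertex of $W$. Consequently (2) has a Pareto optimal solution.*

*Proof* By (A), problem (1) is solvable whenever it is feasible, so $W\neq\emptyset$ by Proposition 2.1. For each vertex of $Z$, the function $e^TF_K$ is affine in $(\lambda,w)$ and bounded above on $W$. Since the polyhedron $W$ contains no line, the maximum is attained at a vertex of $W$.

Take the best of these finitely many pairs of vertices. It maximizes $e^TF_K$ on $Z\times W$, because $F_K$ is affine in $(x,y)$ and $Z$ is a polytope. It is therefore Pareto optimal. The last assertion follows from Theorem 3.1 with $K=K^*$. □

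**Remark 3.1** The proof of Theorem 3.1 applies unchanged if optimality in both problems means weak Pareto optimality, since both improvements are strict in every component. It also applies if optimality forbids ties with other feasible points, as a literal reading of [4, Definition 2.1] would, since distinct triples extend to distinct quadruples.

**Remark 3.2** The union of the sets $\gamma(x,\lambda)$ over $\lambda\in\Omega$ is the *weakly* efficient set of the lower level. This set consists of the feasible $y$ for which no feasible $z$ has $Dz>Dy$. Indeed, a solution of (1) clearly has this property. Conversely, at such a point system (5) for the active constraints is unsolvable, and the proof of Lemma 3.1 gives $y\in\gamma(x,\lambda')$.

Thus the identification of (2) with the unscalarized problem in [4, Propositions 2.1 and 2.2] must be read with weak efficiency at the lower level. For example, if $0\le y\le1$ and $Dy=(y,0)^T$, then $\lambda=(0,1)^T$ admits every $y$, although only $y=1$ is efficient. This does not affect the exactness theorem, which concerns (2) both here and in [4].

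## 4 Algorithms and an example

The first algorithm of [4] finds a Pareto optimal solution of (4), stops if its gap is within a tolerance, and otherwise doubles $K$ and repeats.

**Theorem 4.1** *Assume (A), and run this algorithm with tolerance zero from $K_0>0$. It stops after at most $\max\{0,\lceil\log_2(K^*/K_0)\rceil\}$ doublings, and the final triple $(x,y,\lambda)$ is Pareto optimal for (2).*

*Proof* Each step is possible by Proposition 3.1, and the gap is zero once $K\ge K^*$ by Theorem 3.1. The second paragraph of the proof of that theorem applies to a Pareto optimal solution with zero gap for any $K>0$, so it also covers an earlier stop. □

The second algorithm of [4] fixes upper level weights $\mu\ge0$ with $e^T\mu=1$, and optimizes alternately over $Z$ and $W$. For large $K$, a single round reaches feasibility. We make no claim that it reaches optimality.

**Theorem 4.2** *Let $K\ge K^*$ and $(\lambda,w)\in W$. Suppose that $(x,y)$ maximizes $\mu^TF_K(\cdot,\cdot,\lambda,w)$ on $Z$, and that $(\hat\lambda,\hat w)$ minimizes $\pi(x,y,\cdot,\cdot)$ on $W$. Then $(x,y,\hat\lambda)$ is feasible for (2).*

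*Proof* The choice of $(x,y)$ excludes case (i) of Lemma 3.1. By (ii) the minimum gap is zero, and Proposition 2.1 applies. □

**Example 1** Let $Z=\{(x,y)\in R^2\mid 0\le y\le x\}$, with upper level objectives $(2x-y,-y)^T$ and lower level objectives $(y,2y)^T$. Here $A_1=-1$, $A_2=1$ and $b=0$.

The feasible points of (2) have $y=x$ and objective vector $(x,-x)^T$, so all of them are Pareto optimal. The region $Z$ is unbounded, and its only extreme point is the origin.

System (5) is solvable exactly when $I=\emptyset$, and then we may take $d=1$. Since $C'=-e$, condition (6) reads $K^*>1$. Hence the penalty is exact for every $K>1$.

For $K=1$, put $s=\lambda_1+2\lambda_2$. On $Z\times W$ we have $w\ge s\ge1$, so

$$
\pi=wx-sy\ge x-y,\qquad e^TF_1=2(x-y)-2\pi\le0.
$$

Equality holds at $x=1$, $y=0$, $\lambda=(1,0)^T$, $w=1$. This point is therefore Pareto optimal for (4), and its gap is $1$. So the strict inequality in (6) cannot be replaced by a weak one.

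## 5 Conclusion

Exactness of the duality gap penalty for problem (2) follows from one theorem of the alternative, applied to the active constraints, together with linear programming duality. For $K\ge K^*$, the Pareto optimal solutions of the penalized problem are precisely those of (2), paired with their optimal dual vectors. The constraint region may be unbounded, and one threshold serves for all choices of $A_1$, $b$ and $C$. Our construction of $K^*$ may involve $2^{p+m}$ linear systems, so it is not intended as an efficient way to compute a penalty factor.
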